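# An exact solution of the state-dependent synapses neural network at large threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium of the neural network with state-dependent synapses is determined rigorously when the threshold $\eta$ diverges, with $\eta^2=o(N)$, and the loading grows as $\ln\alpha\sim\gamma\eta^2/2$ with $0<\gamma<1$. The free energy is obtained at all temperatures. For $T<1$ a first-order line separates retrieval from a spin glass. At $T=0$ it lies at $\gamma\approx0.809$, against $0.363$ in the replica symmetric approximation. In the spin glass at $0<T<1$, the limiting overlap distribution has exactly one step of replica-symmetry breaking, with breaking parameter $\gamma T$ and self-overlap $(1-T)/(1-\gamma T)$.

## 1. Introduction

Replica theory assigns two capacities to the Hopfield model [1, 2]. Retrieval states exist up to the loading $\alpha\approx0.138$, but they are ground states only up to $\alpha\approx0.051$. The state-dependent synapses (SDS) model [3] reduces the crosstalk by dropping from the Hebb rule every pattern whose overlap with the current state is below $\eta/\sqrt N$ in modulus.

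Bollé, Shim and Van Mol [4] studied the first of these capacities for the SDS-model. They found a negative replica symmetric (RS) entropy and computed the first-step breaking (RSB1) correction for $\eta\le1$. The correction is small, but they expected it to grow with $\eta$. They also showed, within mean-field theory, that a Maxwell construction governs the non-condensed overlaps.

This raises two questions. How many steps of breaking does the network need as $\eta$ grows? And which states eventually displace the memories from equilibrium?

We answer both for $\eta\to\infty$, $\eta^2=o(N)$ and $\ln\alpha\sim\gamma\eta^2/2$ with $0<\gamma<1$. One step is exact in this limit. The competing states are mixtures of order $N/\eta^2$ patterns, selected because they happen to overlap unusually well. The memories remain ground states up to $\ln\alpha\approx0.404\,\eta^2$, whereas the RS equations predict $0.182\,\eta^2$. In the spin glass we also confirm the part of the Maxwell gap that lies above the threshold.

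The closest rigorous results are variational formulas at fixed loading. Ali et al. [5] treat the Hopfield model, and [6] treats the Ising perceptron with Gaussian patterns and a bounded potential. Neither covers the SDS energy or a diverging loading. Our formulas are explicit, and the two-valued overlap is derived rather than assumed as in [7]. From [5] we borrow the separation of large and small overlaps and the use of concavity in the squared field. The mechanism is that of the random energy model [8], which also governs $p$-spin glasses at large $p$ [9, 10] and exponential memories [11].

Section 2 defines the model. Section 3 derives the phase diagram, compares it with the RS results, and then describes the spin glass. Section 4 contains concluding remarks.

## 2. The SDS-model

Let $\sigma\in\{\pm1\}^N$, and let $\xi_i^\mu$, $\mu\le p=\alpha N$, be independent uniform signs. With $m^\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$, the energy of [3, 4] is
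$$H(\sigma)=-\frac12\sum_\mu\big(N(m^\mu)^2-\eta^2\big)_+ .$$
We put $\beta=1/T$, $Z=\sum_\sigma e^{-\beta H}$ and $f_N=-(T/N)\ln Z$, with $f_N=\min H/N$ at $T=0$. Throughout,
$$N\to\infty,\qquad \eta\to\infty,\qquad \eta^2/N\to0,\qquad 2\ln\alpha/\eta^2\to\gamma\in(0,1).\tag{1}$$
Since $\eta$ may diverge arbitrarily slowly, this includes taking $N\to\infty$ first.

A property holds *typically* if its Gibbs probability tends to one in probability. At $T=0$ this means that, with probability tending to one, it holds for every ground state.

A pattern is *active* if $N(m^\mu)^2\ge\eta^2$. Let $w=w(\sigma)\in\mathbb R^p$ have entries $m^\mu$ for active patterns and $0$ otherwise. For $v\in\mathbb R^p$, let $n(v)$ be the size of its support, $|v|$ its Euclidean norm, and $h_i(v)=\sum_\mu v_\mu\xi_i^\mu$. We write $h(v)$ for a copy of $h_i(v)$. Maximizing entry by entry gives
$$-H(\sigma)=\max_vK(\sigma,v)=K(\sigma,w),\qquad K(\sigma,v)=\sum_i\sigma_ih_i(v)-\frac N2|v|^2-\frac{\eta^2}2n(v).$$
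Let $\ell(x)=T\ln2\cosh\beta x$, with $\ell(x)=|x|$ at $T=0$. Summing over $\sigma$ at fixed $v$ yields
$$-Nf_N\ge\max_vG(v),\qquad G(v)=\sum_i\ell(h_i(v))-\frac N2|v|^2-\frac{\eta^2}2n(v).\tag{2}$$

Two estimates will be used repeatedly.

*Counting.* Let $\mathcal L$ consist of the $v\in N^{-1/2}\mathbb Z^p$ whose non-zero entries have modulus at least $\eta/\sqrt N$. For each $\epsilon>0$,
$$\sum_{v\in\mathcal L}e^{-\gamma\eta^2n(v)/2-\epsilon N|v|^2}\le\exp\Big(pe^{-\gamma\eta^2/2}\sum_{|j|\ge\eta}e^{-\epsilon j^2}\Big)=e^{o(N)}.\tag{3}$$
If the sum is restricted to $|v|\le A$, we may therefore set $\epsilon=0$. The same holds for pairs of vectors with a common support $J$, weighted by $e^{-\gamma\eta^2|J|/2}$.

*Gaussian replacement.* Let $\phi>0$ be a function on $\mathbb R^2$ with Lipschitz logarithm. Let $v,v'$ have norm at most $A$ and entries at most $\delta$ in modulus. Replacing $(h(v),h(v'))$ by a Gaussian pair with the same covariance changes $E\phi$ by a factor that tends to one as $\delta\to0$. This is uniform for given $A$ and Lipschitz constant. It follows from the central limit theorem and sub-Gaussian tails, because the functions $\phi/\phi(0)$ are locally equicontinuous and exponentially bounded.

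## 3. An exact approach

### 3.1. The phase diagram

For $0\le T<1$, let $k=\gamma T$ and $\psi=e^{\gamma\ell}$. With $z$ standard Gaussian, define
$$W(y,s)=E\,\psi(y+\sqrt s\,z),\qquad \Psi(m,s)=\frac1\gamma\ln W(m,s)-\frac{m^2+s}2 .$$
The first term of $\Psi$ corresponds to the RSB1 integral in eq. (26) of [4], with $r_0=0$, $\alpha r_1=s$ and block size $k$. Put
$$\Psi_R=\max_{m\ge0}\Psi(m,0),\qquad \Psi_{SG}=\max_{s\ge0}\Psi(0,s),\qquad \Psi_*=\max(\Psi_R,\Psi_{SG}).$$
The first maximum is attained at the positive root $m_T$ of $m=\tanh\beta m$, with $m_0=1$. We show below that the second is attained at a unique $s_*>0$.

**Theorem 1.** *Assume (1). In probability, $f_N\to-T\ln2$ for $T\ge1$ and $f_N\to-\Psi_*$ for $0\le T<1$. For each $T<1$ there is a unique $\gamma_M(T)\in(0,1)$ at which $\Psi_R=\Psi_{SG}$.*

1. *If $\gamma<\gamma_M(T)$, then typically $w$ is within $o(1)$ of $\pm m_Te_\mu$ for some coordinate vector $e_\mu$.*
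2. *If $\gamma>\gamma_M(T)$, then typically $\max_\mu|m^\mu|\to0$ and $|w|^2\to s_*$.*

We analyse $\Psi$ here and complete the proof in section 3.2. Since $\psi(x)\le4\cosh\gamma x$, we have $\Psi\to-\infty$ at infinity, so all maxima are attained.

As a distribution, $\psi''=\gamma^2\psi+\chi$. Here $\chi=\gamma(\beta-\gamma)\psi/\cosh^2\beta x$ for $T>0$, and $\chi=2\gamma\delta_0$ for $T=0$. Let $V(y,s)=E\chi(y+\sqrt s z)$, and let primes denote $y$-derivatives. Then
$$2\partial_sW=W''=\gamma^2W+V,\qquad 2\gamma\,\partial_s\Psi=V/W-\gamma(1-\gamma).\tag{4}$$
At $y=0$ the ratio $V/W$ decreases strictly in $s$, from $\gamma(\beta-\gamma)$ to $0$. Hence $s_*$ is positive and unique.

Let $\nu$ be the law $\mathcal N(0,s_*)$ reweighted by $\psi$, and let $D$ be its relative entropy with respect to $\mathcal N(0,s_*)$. The definition and (4) give
$$D=\gamma\int\ell\,d\nu-\ln W(0,s_*),\qquad q_1:=\int(\ell')^2d\nu=\frac{1-T}{1-\gamma T}.\tag{5}$$

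The function $\Psi_{SG}$ is continuous and strictly increasing in $\gamma$. As $\gamma\to0$ it tends to $\max_s[E\ell(\sqrt sz)-s/2]$. This is less than $\Psi_R$, because $\ell$ is strictly concave as a function of $x^2$.

As $\gamma\to1$, the bound $\psi\ge e^{\gamma|x|}$ with $s$ large gives $\lim\Psi_{SG}\ge\ln2$. On the other hand, the entropy of a spin with mean $m$ is at most $\ln2-m^2/2$, so $\Psi_R\le T\ln2+(1-T)/2<\ln2$. This proves that $\gamma_M$ exists and is unique.

As $T\uparrow1$, both $m_T$ and $s_*$ vanish, the latter by (5). Expanding to fourth order in the field gives
$$\Psi_R-T\ln2\sim\frac34(\beta-1)^2,\qquad \Psi_{SG}-T\ln2\sim\frac{(\beta-1)^2}{4(1-\gamma)}.\tag{6}$$

The next lemma excludes a mixed phase.

**Lemma 1.** *$\Psi$ has no local maximum with $m>0$ and $s>0$. Hence its global maximum is $\Psi_*$.*

*Proof.* Fix $s>0$. On $y>0$ the function $V$ has three properties:

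- (a) $V$ is log-concave and $V'<0$;
- (b) $V''/V$ is non-decreasing;
- (c) $Q:=yV''-V'\ge yV'^2/V$.

These are immediate at $T=0$, where $V$ is Gaussian. For $T>0$ we have $\chi\propto\cosh^{k-2}\beta x$, which is log-concave, and convolution preserves log-concavity. By the product formula for $\cosh$, $\chi$ is completely monotone in $x^2$. So $\chi$ and $V$ are mixtures of centred Gaussians. This gives $V'<0$ and convexity of $\ln V$ in $y^2$, which is (c).

For (b), note that $V''/V$ is the mean of the increasing function $\chi''/\chi$ under the density proportional to $\chi(x)e^{-x^2/2s}\cosh(xy/s)$ on $x>0$. These densities have a monotone likelihood ratio in $y$.

Suppose now that $(m,s)$ is a local maximum with $m,s>0$. There $W'=\gamma mW$ and $W''=\gamma W$. In particular $m<1$, since $|W'|<\gamma W$. By (4), $\partial_s^2\Psi=\frac14(1-\gamma)(V''/V-\gamma)$, so $m^2V''/V<1$ at $m$.

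Put $\kappa=-mV'(m)/V(m)$. Property (c) gives $\kappa^2\le1+\kappa$, so $\kappa<1.62$. By (b),
$$(Q/V)'=y(V''/V)'+(V'/V)^2\ge0 .$$
Together with (a), this gives $Q(y)\le Q(m)e^{\kappa(1-y/m)}$ on $[0,m]$. Since $\int_0^1te^{1.62(1-t)}dt<0.93$ and $Q(m)>0$,
$$\int_0^myQ(y)\,dy<m^2Q(m).\tag{7}$$

Next, $W''''/V=\gamma^4W/V+\gamma^2+V''/V$ increases on $y>0$. So $W''''$ changes sign at most once there, from negative to positive. The same then holds for $W'''$ and for
$$B(y):=yW''-W'=\int_0^ytW'''(t)\,dt.$$
As $B(m)=0$, we obtain $B\le0$ on $[0,m]$.

Multiply the identity $yW''''-W'''=\gamma^2B+Q$ by $y$ and integrate over $[0,m]$. The left side gives $m^2W'''(m)$, so (7) implies $W'''(m)<Q(m)$.

Finally, consider $u\mapsto W(u,s+m^2-u^2)$, which must have a local maximum at $u=m$. Its second derivative there is
$$m\,(mW''''-2W''')=m\,\big(Q(m)-W'''(m)\big)>0 .$$
This is a contradiction. $\square$

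### 3.2. Bounds on the free energy

Let $T<1$.

**Lower bound on $-f_N$.** The choice $v=m_Te_1$ in (2) gives $\Psi_R-o(1)$. To reach $\Psi_{SG}$ we select a mixture by a truncated second moment, of the kind used for covering lemmas [12].

Fix $t>2D/\gamma$ and put $n=\lfloor tN/\eta^2\rfloor$, so that $n\to\infty$ and $n=o(N)$. Form $n$ disjoint groups of $L=\lfloor p/n\rfloor$ patterns. Then $n\ln L=(\gamma t/2+o(1))N$.

For a set $S$ containing one pattern from each group, and for $J\subseteq S$, define
$$v_S=\sqrt{s_*/n}\;1_S,\qquad \Lambda_S=\prod_i\frac{\psi(h_i(v_S))}{E\psi(h(v_S))},\qquad \Lambda_J=E[\Lambda_S\mid\xi^\mu,\ \mu\in J].$$
The variable $\Lambda_J$ does not depend on the choice of $S\supseteq J$.

Under the measure $\Lambda_S\,dP$ the sites are independent, and the signs $(\xi_i^\mu)_{\mu\in S}$ are exchangeable. Let $D_J$ be the relative entropy of $(\xi_i^\mu)_{\mu\in J}$ with respect to uniform signs. The central limit theorem gives $D_S\to D$. For exchangeable variables the entropy per variable decreases with their number [13], so $D_J\le|J|D_S/n$.

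Let $\mathcal A_S$ be the event that $|\ln\Lambda_J-ND_J|\le\epsilon N$ for all $J\subseteq S$. Under $\Lambda_S\,dP$, each $\ln\Lambda_J$ is a sum of $N$ i.i.d. terms with mean $D_J$. The terms are bounded in modulus by $C+\gamma|h_i(v_S1_J)|$, so they have uniformly bounded exponential moments. Bernstein's inequality and $2^n=e^{o(N)}$ show that $\mathcal A_S$ has tilted probability tending to one.

Thus $U=\sum_S\Lambda_S1_{\mathcal A_S}$ satisfies $EU\ge L^n/2$ for large $N$. If $S\cap S'=J$, conditioning on the patterns in $J$ gives
$$E\big[\Lambda_S\Lambda_{S'}1_{\mathcal A_S\cap\mathcal A_{S'}}\big]\le E\big[\Lambda_J^2\,1\{\ln\Lambda_J\le ND_J+\epsilon N\}\big]\le e^{N|J|D_S/n+\epsilon N}.$$
By the choice of $t$, it follows that
$$EU^2\le L^{2n}e^{\epsilon N}\big(1+e^{ND_S/n}/L\big)^n\le L^{2n}e^{\epsilon N}2^n .$$
Hence $P(U>0)\ge e^{-2\epsilon N}$. On this event,
$$M:=\max_S\sum_i\ell(h_i(v_S))\ge N\Big(\int\ell\,d\nu-2\epsilon/\gamma\Big).$$

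The variable $M$ is convex and $\sqrt{Ns_*}$-Lipschitz in $\xi$. By Talagrand's inequality [14], it deviates from its median by $x$ with probability at most $4e^{-x^2/16Ns_*}$. As $\epsilon$ is arbitrary, $M\ge N(\int\ell\,d\nu-o(1))$ with probability tending to one. Now (2) gives
$$-f_N\ge\int\ell\,d\nu-\frac{s_*+t}2-o(1).$$
By (5), the right side tends to $\Psi_{SG}$ as $t\downarrow2D/\gamma$.

**Upper bound on $-f_N$.** Round the entries of $w$ away from zero to obtain $\hat w\in\mathcal L$. Then
$$|w-\hat w|\le|w|/\eta,\qquad -H(\sigma)\le K(\sigma,\hat w)+N|\hat w|^2/2\eta^2 .$$
For $\mathcal B\subseteq\mathcal L$, let $Z_{\mathcal B}$ be the contribution to $Z$ of the configurations with $\hat w\in\mathcal B$. Since $k<1$,
$$Z_{\mathcal B}^{\,k}\le\sum_{v\in\mathcal B}e^{\gamma G(v)+N|v|^2/2\eta^2}.\tag{8}$$
At $T=0$ the left side is read as the maximum of $e^{-\gamma H}$ over these configurations.

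From $\psi(x)\le4\cosh\gamma x$ we get
$$Ee^{\gamma G(v)}\le4^N\exp\Big(-\tfrac12\gamma(1-\gamma)N|v|^2-\tfrac12\gamma\eta^2n(v)\Big).$$
By (3), Markov's inequality and the lower bound, the vectors with $|v|>A$ are negligible for a large fixed $A$.

For $|v|\le A$, write $v=u+\tilde v$, where $u$ holds the entries of modulus larger than $\delta$. There are at most $A^2/\delta^2$ of these. Let $\mathcal E$ be the event that, for every set of at most that many patterns, each combination of signs occurs with its expected frequency up to $o(1)$. Since $\ln p=o(N)$, Hoeffding's inequality gives $P(\mathcal E)\to1$.

Condition on the patterns in the support of $u$ and apply Gaussian replacement to $\tilde v$. This gives
$$E\big[e^{\gamma G(v)}1_{\mathcal E}\big]\le e^{\gamma N(\tilde\Psi(v)+\epsilon)-\gamma\eta^2n(v)/2},\qquad \tilde\Psi(v)=\frac1\gamma E\ln W\big(h(u),|\tilde v|^2\big)-\frac{|v|^2}2,$$
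where $\epsilon\to0$ as $\delta\to0$. By (3) and (8), with probability tending to one,
$$\frac TN\ln Z_{\mathcal B}\le\sup_{\mathcal B}\tilde\Psi+2\epsilon\tag{9}$$
for any given set $\mathcal B$ of vectors of norm at most $A$.

We use the GHS inequality of [15]. It states that if $\mathcal V$ is even and $C^1$, grows superlinearly, and has a convex derivative on $[0,\infty)$, then $\ln\int e^{xy-\mathcal V(x)}dx$ has a non-positive third derivative for $y\ge0$. Taking $\mathcal V=x^2/2s-\gamma\ell(x)$ shows that $\ln W(y,s)$ is concave in $y^2$. The cases $T=0$ and $s=0$ follow by taking limits. Jensen's inequality and Lemma 1 now give
$$\tilde\Psi(v)\le\Psi(|u|,|\tilde v|^2)\le\Psi_* .$$
This proves $f_N\to-\Psi_*$.

For $T\ge1$, use $N\ln2\le\ln Z(T)\le\ln Z(T')$ with $T'<1$. Then let $T'\uparrow1$ in (6).

**Typical configurations.** By (9), a typical $\hat w$ nearly saturates both inequalities in the bound on $\tilde\Psi$. For $\gamma\ne\gamma_M$, the pair $(|u|,|\tilde v|^2)$ is then close to the unique maximizer of $\Psi$. Letting $\delta\to0$ proves statement 2.

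For $\gamma<\gamma_M$, we find that $\tilde v$ is small, $|u|$ is close to $m_T$, and $E\ell(h(u))$ is close to $\ell(|u|)$. Strict concavity in $x^2$ and the uniform sub-Gaussian tails force $\operatorname{Var}h(u)^2$ to be small. But
$$\operatorname{Var}h(u)^2=2\Big(|u|^4-\sum_\mu u_\mu^4\Big)\ge2|u|^2\big(|u|^2-\max_\mu u_\mu^2\big).$$
So a single entry carries almost all of $|u|$. This proves statement 1 and completes Theorem 1. $\square$

### 3.3. Comparison with the replica symmetric results

Let $\Phi$ be the standard Gaussian distribution function. At $T=0$ we have $\Psi_R=1/2$ and
$$\Psi_{SG}=\max_{\lambda\ge0}\Big[\frac1\gamma\ln2\Phi(\lambda)-\frac{1-\gamma}{2\gamma^2}\lambda^2\Big].$$
The transition is therefore determined by
$$\gamma_M(0)=\frac{\lambda}{\lambda+\Phi'(\lambda)/\Phi(\lambda)}=2\ln2\Phi(\lambda)-\lambda\frac{\Phi'(\lambda)}{\Phi(\lambda)} .$$
Numerically, $\lambda\approx1.086$ and $\gamma_M(0)\approx0.809$.

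In the RS approximation, eqs. (14) and (15) of [4] with $m=0$ read
$$\alpha rc^2=2/\pi,\qquad r=(1-c)^{-2}E\big[z^2;\,z^2>(1-c)\eta^2\big].$$
In the limit (1) they force $c\to1-\gamma$. The corresponding RS energy is
$$\tfrac12\alpha rc-\sqrt{2\alpha r/\pi}-\tfrac\alpha2E\Big(\frac{z^2}{1-c}-\eta^2\Big)_+\longrightarrow-\frac1{\pi(1-\gamma)} .$$
It crosses $-1/2$ at $\gamma=1-2/\pi\approx0.363$. Replica symmetry thus underestimates the ground-state capacity by a factor of about $e^{0.22\eta^2}$.

Equation (6) also shows that $\gamma_M(T)\to2/3$ as $T\uparrow1$. For $2/3<\gamma<\gamma_M(0)$, the network is a spin glass just below $T=1$ but retrieves a single memory near $T=0$.

### 3.4. First-step breaking results

A free energy of RSB1 form does not by itself determine the overlap distribution. We now obtain this distribution without adding any perturbation to $H$.

**Theorem 2.** *Assume (1), $0<T<1$ and $\gamma>\gamma_M(T)$. Let $\sigma,\sigma'$ be independent samples from the Gibbs measure. The disorder-averaged law of $N^{-1}\sum_i\sigma_i\sigma_i'$ converges weakly to*
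$$\gamma T\,\delta_0+\frac{1-\gamma T}2\big(\delta_{q_1}+\delta_{-q_1}\big),\qquad q_1=\frac{1-T}{1-\gamma T}.$$

The proof first finds the joint field distribution of two replicas at a given overlap. It then compares this with an integration by parts, in the spirit of [16].

From now on $s=s_*$. By Theorem 1 there is a sequence $\delta_N\to0$ such that $w$ and $\hat w$ typically lie in
$$\mathcal G=\big\{v:\ \big||v|^2-s\big|\le\delta_N,\ \max_\mu|v_\mu|\le\delta_N\big\}.$$
Let $R$ be $w(\sigma)\cdot w(\sigma')/s$, truncated to $[-1,1]$.

For $0\le\rho\le1$ define an expectation $E_\rho$ as follows. Take independent centred Gaussians $X,Y,Y'$ with variances $\rho s$, $(1-\rho)s$ and $(1-\rho)s$. Put $h=X+Y$ and $h'=X+Y'$, and reweight by
$$\frac{\psi(h)\,\psi(h')}{W(X,(1-\rho)s)\,W(0,s)} .$$
Given the fields, draw independent signs $\tau,\tau'$ with means $\tanh\beta h$ and $\tanh\beta h'$. For $\rho<0$, use $E_{|\rho|}$ with $\tau'$ reversed. In every case $h$ has law $\nu$.

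**Lemma 2.** *If $g(h,\tau,\tau')$ is bounded and Lipschitz in $h$, then typically*
$$N^{-1}\sum_ig\big(h_i(w(\sigma)),\sigma_i,\sigma_i'\big)-E_R\,g\to0 .$$

*Proof.* We may replace $w$ by $\hat w$. To see this, put $d=w-\hat w$, and let $\tilde\sigma_i$ be the sign of $h_i(d)$. The Cauchy–Schwarz inequality gives
$$N^{-1}\sum_i|h_i(d)|\le|d|\,\big(-2H(\tilde\sigma)/N+\eta^2n(d)/N\big)^{1/2}.$$
The right side typically tends to zero, since $H/N$ is bounded by Theorem 1 at $T=0$.

For $v,v'\in\mathcal L\cap\mathcal G$, with $\rho$ the truncation of $v\cdot v'/s$, define
$$Z_\lambda(v,v')=\sum_{\sigma,\sigma'}\exp\Big(\beta K(\sigma,v)+\beta K(\sigma',v')+\lambda\sum_i\big[g(h_i(v),\sigma_i,\sigma_i')-E_\rho g\big]\Big).$$
Let $Z_\lambda$ be the sum over all such pairs. If $J$ is the intersection of the supports, write $v=v_J+v_1$ and $v'=v'_J+v_2$. Subadditivity of fractional powers and Jensen's inequality give
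$$EZ_\lambda^{k/2}\le\sum_{v_J,v'_J}E\Big(\sum_{v_1,v_2}E\big[Z_\lambda(v,v')^k\,\big|\,\xi^\mu,\mu\in J\big]\Big)^{1/2}.$$

The conditional expectation factorizes over sites. Each pattern in $v_1$ or $v_2$ carries a factor $e^{-\gamma\eta^2/2}$ inside the square root, and each pattern in $J$ contributes the same factor outside it. So (3) applies to both sums. Gaussian replacement at both levels gives
$$EZ_\lambda^{k/2}\le e^{-\gamma Ns/2+o(N)}\max_\Sigma M(\lambda,\Sigma)^N,$$
where
$$M(\lambda,\Sigma)=E_{X,X'}\Big[E_{Y,Y'}\Big(\sum_{\tau,\tau'}e^{\beta\tau(X+Y)+\beta\tau'(X'+Y')+\lambda[g(X+Y,\tau,\tau')-E_\rho g]}\Big)^k\Big]^{1/2}.$$
Here $\Sigma$ ranges over covariance matrices with diagonal entries at most $s$, and $\rho=\Sigma_{12}/s$. The Gaussian pair $(X,X')$ has covariance $\Sigma$. The Gaussians $Y,Y'$ are independent, with variances $s-\Sigma_{11}$ and $s-\Sigma_{22}$.

By the Cauchy–Schwarz inequality, $M(0,\Sigma)\le W(0,s)$. Equality requires $W(X,s-\Sigma_{11})=W(X',s-\Sigma_{22})$ almost surely. Since $W$ is strictly increasing in $|y|$, this forces $\Sigma$ to be degenerate. Since $\ln W\sim\gamma|y|$, it then forces $X'=\pm X$.

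At such a $\Sigma$ we have $\partial_\lambda M(0,\Sigma)=0$, by the definition of $E_\rho$. The derivative $\partial_\lambda^2M$ is bounded for $|\lambda|\le1$. Compactness therefore gives $\max_\Sigma M(\lambda,\Sigma)\le W(0,s)e^{o(\lambda)}$ as $\lambda\to0$.

By Theorem 1, $Z_\lambda\le Z^2e^{No(\lambda)+o(N)}$ with probability tending to one. The exponential Markov inequality, with small $\lambda$ of either sign, proves the lemma. $\square$

*Proof of Theorem 2.* We first isolate site 1. Put $x_\mu=\sqrt Nm^\mu$ and $\bar x_\mu=x_\mu-\xi_1^\mu\sigma_1/\sqrt N$. Define
$$\bar w_\mu=N^{-1/2}\bar x_\mu1\{|\bar x_\mu|\ge\eta\},\qquad \bar h=h_1(\bar w),\qquad \bar H=-\tfrac12\sum_\mu(\bar x_\mu^2-\eta^2)_+-\sigma_1\bar h .$$
Convexity of $(x^2-\eta^2)_+$ gives
$$0\le\bar H-H\le\Delta:=\sum_\mu|w_\mu-\bar w_\mu|\le\frac{n(w)}N+\frac{2\eta}{\sqrt N}\,\#\big\{\mu:\big||x_\mu|-\eta\big|\le N^{-1/2}\big\}.$$
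The first term is at most $|w|^2/\eta^2$, so it typically vanishes.

For the second term, compare with the Gibbs measure in which pattern $\mu$ is removed. Restoring the pattern multiplies all weights by at least one, and multiplies those in the indicated window by at most a constant. Without the pattern, $x_\mu$ has a rescaled binomial law after averaging over $\xi^\mu$. Stirling's formula bounds the averaged probability of the window by $CN^{-1/2}e^{-\eta^2/2}$. The second term therefore has mean at most $C\alpha\eta e^{-\eta^2/2}\to0$.

Hence $\Delta\to0$ typically, and the Gibbs measures of $H$ and $\bar H$ are close in total variation. After enlarging $\delta_N$, we may also condition the latter on $\bar w\in\mathcal G$. This event does not involve the variables $\xi_1^\mu$. Denote the resulting average by $\langle\cdot\rangle_1$, set to zero if the event is empty.

Let $\phi$ be smooth with compact support. For a uniform sign $\xi$ and a smooth function $F$,
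$$E\xi F(\xi)=EF'(\xi)+O\big(\sup_{[-1,1]}|F''|\big).$$
Apply this to $\langle\bar w_\mu\phi(\bar h)\rangle_1$ as a function of $\xi_1^\mu$. Its second derivative is at most $C\langle|\bar w_\mu|^3\rangle_1$, because varying $\xi_1^\mu$ in $[-1,1]$ changes the weights by a bounded factor. The errors therefore sum over $\mu$ to $O(\delta_N)$.

Returning to the original Gibbs average $\langle\cdot\rangle$, and writing $h_1=h_1(w(\sigma))$, we obtain
$$E\langle h_1\phi(h_1)\rangle=s\,E\big\langle\phi'(h_1)+\beta\sigma_1\phi(h_1)-\beta R\,\sigma_1'\phi(h_1)\big\rangle+o(1).$$

By symmetry we may average this identity over sites and apply Lemma 2. Let $\pi$ be any limit point of the law of $|R|$. Ordinary integration by parts gives $\int h\phi\,d\nu=s\int(\phi'+\gamma\phi\tanh\beta h)\,d\nu$. Subtracting the two identities yields
$$\int\rho\,E_\rho[\phi(h)\tau']\,\pi(d\rho)=(1-k)\int\phi\,\tanh\beta h\,d\nu .$$
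Since $\phi$ is arbitrary,
$$\int\rho\,E_\rho[\tau'\mid h=x]\,\pi(d\rho)=(1-k)\tanh\beta x .\tag{10}$$

Under $E_\rho$, the law of $X$ given $h=x$ is $\mathcal N(\rho x,\rho(1-\rho)s)$. Also $E_\rho[\tau'\mid X]=(W'/\gamma W)(X,(1-\rho)s)$, which tends to $1$ as $X\to\infty$. Thus both sides of (10) are continuous in $x$, and letting $x\to\infty$ gives
$$\int\rho\,d\pi=1-k .$$

Next multiply (10) by $\tanh\beta x$ and integrate against $\nu$. This gives
$$\int\rho\,q(\rho)\,d\pi=(1-k)q_1,\qquad q(\rho):=E_\rho\tau\tau'=E_\rho\big(E_\rho[\tanh\beta h\mid X]\big)^2 .$$
We have $q(0)=0$ and $q(1)=q_1$, while strict Jensen gives $q(\rho)<q_1$ for $\rho<1$. The two integral identities therefore force $\pi=k\delta_0+(1-k)\delta_1$.

Lemma 2 with $g=\tau\tau'$ and the symmetry $\sigma'\to-\sigma'$ complete the proof. $\square$

### 3.5. The Maxwell gap

The Maxwell construction in eq. (23) of [4] leaves no values of $\sqrt N|m^\mu|$ between $\eta$ and $\eta/\sqrt{1-c}$, where $c=\beta(1-q)$. In the spin glass this prediction holds with $q$ replaced by $q_1$. By (5), this means $c=(1-\gamma)/(1-\gamma T)$, or $1-c=\gamma q_1$.

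**Theorem 3.** *Assume (1), $0\le T<1$ and $\gamma>\gamma_M(T)$. Typically the number of active patterns is $(2D/\gamma+o(1))N/\eta^2$. For every fixed $\theta<1/(1-c)$, typically only $o(N/\eta^2)$ of them satisfy $N(m^\mu)^2\le\theta\eta^2$.*

*Proof.* Split $v\in\mathcal L\cap\mathcal G$ as $v_0+v_1$ with disjoint supports. Put $b=|v_1|^2$ and $t=\eta^2n(v_1)/N$. For $\gamma'$ close to $\gamma$, we refine (8) to
$$Z_{\mathcal B}^{\,k}\le e^{o(N)}\sum_{v_0}\Big(\sum_{v_1}e^{\gamma'G(v_0+v_1)}\Big)^{\gamma/\gamma'} .$$
For $\gamma'\ge\gamma$, Jensen's inequality moves the average over the patterns of $v_1$ inside the power. If $v_0=0$, we apply Markov's inequality directly to the inner sum, so either sign of $\gamma'-\gamma$ is allowed.

By (3) and Gaussian replacement, $(T/N)\ln Z_{\mathcal B}$ is at most $o(1)$ plus the supremum, over the values of $(b,t)$ occurring in $\mathcal B$, of
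$$\Gamma(\gamma')=\frac1\gamma\ln E_X\big(E_Ye^{\gamma'\ell(X+Y)}\big)^{\gamma/\gamma'}-\frac s2-\frac{\gamma'-\gamma}{2\gamma'}\,t .$$
Here $X$ and $Y$ are independent centred Gaussians with variances $s-b$ and $b$, where $b$ is truncated at $s$.

We have $\Gamma(\gamma)=\Psi_*$ and $\Gamma'(\gamma)=D_b/\gamma^2-t/2\gamma$. The quantity $D_b$ is the mean relative entropy of $Y$ given $X$ after reweighting by $\psi(X+Y)$. The second derivative of $\Gamma$ is uniformly bounded near $\gamma$.

First take $v_1=v$, so that $D_b=D+o(1)$. If $t$ differs from $2D/\gamma$ by at least $\epsilon$, a small change of $\gamma'$ makes $\Gamma$ strictly smaller than $\Psi_*$. Such configurations are negligible, which proves the first claim.

Next let $v_1$ consist of the entries with $Nv_\mu^2\le\theta\eta^2$, so that $t\ge b/\theta$. The Gaussian logarithmic Sobolev inequality [17] bounds the relative entropy of $e^{F}\mathcal N(0,b)$, once normalized, by $b/2$ times its mean of $F'^2$. With (5), this gives $D_b\le b\gamma^2q_1/2$. Therefore
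$$\Gamma'(\gamma)\le\frac b{2\gamma}\Big(\gamma q_1-\frac1\theta\Big),$$
which is negative uniformly for $b\ge\epsilon$.

So typically $b\to0$, and $n(v_1)\le Nb/\eta^2=o(N/\eta^2)$. Rounding changes $\theta$ only by $o(1)$, so the second claim follows. $\square$

## 4. Concluding remarks

The SDS-model has been solved at equilibrium in the large-threshold regime (1). Below $T=1$, a first-order line $\gamma_M(T)$ separates the retrieval of one pattern from a spin glass of selected mixtures, with no mixed phase in between.

The breaking parameter has a simple meaning. Recruiting a pattern into a mixture costs an energy $\eta^2/2$ and offers an entropy $\ln\alpha$ to leading order. Their ratio $\gamma$ acts as an inverse temperature for the choice of mixture, and this gives $k=\gamma T$.

The growth of breaking effects anticipated in [4] does occur for the ground-state capacity, where it changes the exponent. The breaking itself nevertheless reduces to a single step in the limit. These results do not exclude further steps at finite $\eta$. They also do not address the capacity for metastable retrieval, or whether the edge in Theorem 3 is attained.
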